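# Critical Exponents in Existence Theorems for Optimal Control: Weak Solutions with Bilinear Boundary Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weak solutions $x\in W_p^1$ of the heat equation on a smooth bounded domain of $E^\nu$, with a control $v\in L_q$ in the boundary condition $\partial x/\partial n+vx=0$ and with a bound on the $L_1$-norm of $vx$. We determine all finite exponents $p,q$ for which the state operator has a weakly closed graph. They are also exactly the exponents for which convex problems in weakly compact classes always have optimal solutions. For $\nu/(\nu-1)<p<2$, the condition is $q>1/(p-1)$. At the limiting exponent, for a stationary problem with $x\ge0$ and $v\le0$, we compute the relaxation of the cost $\int|\nabla x|^p+\int|v|^q$. A second, additive boundary control appears, which is a measure and costs a constant times its mass.

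**Key Words.** Existence theorems, weak solutions, bilinear boundary controls, closed operators, critical exponents, relaxation.

## 1. Introduction

In Ref. 1, Cesari based the existence of optimal weak solutions on closure properties of the state operator rather than on its continuity. His examples use this distinction for nonlinear first-order operators. For the control $v$ in the boundary condition
$$\partial x/\partial n+vx=0$$
of his Example 4.4, however, he argues by continuity: he takes $x\in W_p^1$, $p\ge2$, and $v\in L_{p'}$, $p'=p/(p-1)$. We ask for which exponents this operator is closed, and what becomes of the boundary condition when it is not.

Section 3 answers the first question for smooth domains, under a bound on the total flux $\int|vx|$ and without sign conditions. For $\nu/(\nu-1)<p<2$, the critical exponent for $v$ is $p'-1$. It is independent of the dimension and smaller than the exponent given by the imbedding theorems. Section 4 answers the second question at this exponent, for stationary states $x\ge0$ and controls $v\le0$. The boundary condition becomes $\partial x/\partial n+vx=z$, where the measure $z\ge0$ acts as a new control.

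Control by a Robin coefficient has been studied since Ref. 1, for instance by Lenhart and Wilson (Ref. 2) and by Casas and Mateos (Ref. 3), in classes where the state equation is well posed. Thus, Theorem 2.4 of Ref. 3 passes to the limit along nonnegative coefficients converging weakly in $L_q$, $q>\nu+1$, and obtains uniform convergence of the states. Here, as in Ref. 1, the bounds on the states come from the cost or the constraints, and the state equation need not be well posed.

Several of our tools are known. The range $p\ge2$ needs only a truncation argument (compare Ref. 4), and one endpoint follows from a lemma of Lions (Ref. 5). For the main range, we truncate a Riesz potential of the control and use the boundedness principle, as in nonlinear potential theory (Ref. 6). Test functions adapted to a potential in $L_q$ were used by Orsina and Ponce (Ref. 7) for the strong maximum principle. Concentrated potentials occur in counterexamples to unique continuation (Ref. 8), and the production of a new term by many small inclusions goes back to Cioranescu and Murat (Ref. 9). Positive measures have been studied as controls in Ref. 10. To our knowledge, the exponent $p'-1$, its sharpness, and the relaxation formula are new.

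## 2. Problem of Optimization with a Bilinear Boundary Control

Let $D\subset E^\nu$, $\nu\ge2$, be a bounded connected open set of class $C^\infty$. Put
$$d=\nu-1,\qquad G=(0,T)\times D,\qquad \Gamma=(0,T)\times\partial D .$$
We use the same letter for a function and its trace. The gradient $\nabla$ refers to the space variable $\xi$, and $\|\cdot\|_{1,p}$ is the norm in $W_p^1(D)$. Integrable functions on $D$ or $\partial D$ are identified with measures by means of volume or hyperarea, and $\|\sigma\|$ is the mass of a measure $\sigma\ge0$.

Fix $1\le p,q<\infty$ and $L>0$. Let $S$ be the set of pairs $(x,v)\in W_p^1(G)\times L_q(\Gamma)$ such that
$$\int_\Gamma|vx|\le L \tag{1}$$
and such that, for some $f\in L_1(G)$ and $g\in L_1(\Gamma)$,
$$\int_G(x_t\,\omega+\nabla x\cdot\nabla\omega)+\int_\Gamma vx\,\omega=\int_Gf\omega+\int_\Gamma g\,\omega\quad\text{for all }\omega\in C^\infty(\operatorname{cl}G). \tag{2}$$
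The pair $(f,g)$ is unique, and we write $\mathcal F(x,v)=(f,g)$. The left side of (2) is the operator $\mathcal F_1$ of Ref. 1, Example 4.4. We say that $\mathcal F$ has the *closed graph property* if the relations
$$(x_k,v_k)\in S,\qquad (x_k,v_k)\to(x,v)\ \text{weakly in }W_p^1\times L_q,\qquad \mathcal F(x_k,v_k)\to(f,g)\ \text{weakly in }L_1\times L_1$$
imply $(x,v)\in S$ and $\mathcal F(x,v)=(f,g)$.

Let $K$ be a weakly compact subset of $W_p^1(G)\times L_1(G)\times L_q(\Gamma)$. Let $\Omega$ be the class of triples $(x,u,v)\in K$ with $(x,v)\in S$ and $\mathcal F(x,v)=(u,0)$. We seek the minimum in $\Omega$ of
$$I[x,u,v]=\int_Gf_0(t,\xi,x,x_t,\nabla x,u)+\int_\Gamma g_0(t,\xi,x,v). \tag{3}$$
Here, $f_0,g_0$ are normal integrands with values in $[0,+\infty]$, convex in $(x_t,\nabla x,u)$ and in $v$, respectively. Pointwise constraints can be included in $f_0,g_0$, and initial conditions in $K$.

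**Condition (E).** The exponents $p,q$ satisfy condition (E) if at least one of the following holds:

(a) $p\ge2$;

(b) $q>\nu-1$;

(c) $q(p-1)>1$;

(d) $p=\nu/(\nu-1)$ and $q=\nu-1$.

**The Neumann Function.** Let $N(\xi,\eta)$ be the Green function of $-\Delta+1$ in $D$ with the Neumann condition. We use the following classical facts (see Refs. 11, 12). The function $N$ lies between two positive multiples of $|\xi-\eta|^{1-d}$, or of $1+|\log|\xi-\eta||$ if $d=1$, and
$$|\nabla_\xi N(\xi,\eta)|\le C|\xi-\eta|^{-d}. \tag{4}$$
For a finite measure $\sigma$ on $\operatorname{cl}D$, the potential $N\sigma=\int N(\cdot,\eta)\,d\sigma(\eta)$ is the only $x\in W_1^1(D)$ with
$$\int_D(\nabla x\cdot\nabla\omega+x\omega)=\int\omega\,d\sigma\quad\text{for all }\omega\in C^\infty(\operatorname{cl}D).$$
Its trace is given by the same integral. For $1<p<\infty$, the operator $N$ is continuous from $W_p^{-1/p}(\partial D)$ into $W_p^1(D)$.

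For $\nu\ge3$, let $N_0(\xi)=c_\nu|\xi|^{1-d}$ be twice the fundamental solution of $-\Delta$. Then, uniformly for $\xi\in\operatorname{cl}D$ and $\eta\in\partial D$, as $|\xi-\eta|\to0$,
$$N(\xi,\eta)=N_0(\xi-\eta)+o(|\xi-\eta|^{1-d}),\qquad\nabla_\xi N(\xi,\eta)=\nabla N_0(\xi-\eta)+o(|\xi-\eta|^{-d}). \tag{5}$$

We also need a standard fact about products.

**Lemma 2.1.** On $\Gamma$ or $\partial D$, let $v_k\to v$ weakly in $L_1$, $x_k\to x$ strongly in $L_1$, and $\|v_kx_k\|_1\le L$. Then, for a subsequence, there are sets $A_k$ with measures tending to zero such that $w_k=v_k\chi_{A_k}$ satisfies
$$\|w_k\|_1\to0,\qquad (v_k-w_k)x_k\to vx\quad\text{weakly in }L_1 .$$
In particular, $\|vx\|_1\le L$.

**Proof.** The subsequence splitting lemma (Ref. 13, Section 5.2) gives a subsequence and sets $A_k$, with measures tending to zero, for which the functions $(v_k-w_k)x_k$ are equiabsolutely integrable. So are the $v_k$, and hence $\|w_k\|_1\to0$. We may assume that $(v_k-w_k)x_k$ converges weakly and that $x_k\to x$ a.e. The weak limit equals $vx$ on every set where $x$ is bounded and $x_k\to x$ uniformly. Egorov's theorem completes the proof. ∎

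## 3. Closure and Existence Theorems

**Theorem 3.1.** *Closure Theorem.* The operator $\mathcal F$, on the set $S$ defined by (1) and (2), has the closed graph property if and only if condition (E) holds.

**Theorem 3.2.** *Existence Theorem.* If (E) holds, then, for all $K,f_0,g_0$ as in Section 2 with $\Omega$ nonempty, the functional (3) has an absolute minimum in $\Omega$. If (E) fails, there are such $K,f_0,g_0$ for which it has none.

**Remark 3.1.** On bounded sets of triples, (1) holds automatically with some $L$ when $q\ge p'$, as in Ref. 1. The same is true for all $p,q$ when $x$ and $v$ each have a fixed sign, as we see by taking $\omega=1$ in (2).

**Remark 3.2.** For $1<p<\nu+1$, the compactness of the trace gives weak continuity of the product $vx$ when $q>\nu p'/(\nu+1)$. All such pairs satisfy (E). Below this exponent, the state equation has to be used in order to pass to the limit.

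The main step is the construction of a test function from the control.

**Lemma 3.1.** Let $1<r<d$ and $p=1+1/r$, so that $p'=r+1$. For every $w\in L_r(\partial D)$, there is $\theta\in W_{p'}^1(D)$, $0\le\theta\le1$, such that
$$\|\theta\|_{1,p'}\le C\|w\|_r^{1/p}, \tag{6}$$
$$\int_{\partial D}(1-\theta)|wy|\le C\|w\|_r^{1/p}\,\|y\|_{1,p}\quad\text{for all }y\in W_p^1(D). \tag{7}$$
The constant depends only on $D$ and $r$.

**Proof.** We split $w$ into a fixed finite number of parts supported in boundary charts, and take the maximum of the corresponding functions $\theta$. Thus, we may work in the half-space of points $(\eta,h)$, $\eta\in E^d$, $h>0$, with $w$ supported in $|\eta|\le1$. Let $M$ denote the Hardy–Littlewood maximal operator in $E^d$, and put
$$U(\eta)=\int|\eta-\zeta|^{1-d}|w(\zeta)|\,d\zeta,\qquad\vartheta=\psi\min(U,1),$$
where $\psi$ is a smooth cutoff function, equal to $1$ for $|\eta|\le1$ and to $0$ for $|\eta|\ge2$. By the $L_r$-boundedness of the Riesz transforms,
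$$\|\vartheta\|_r+\|\nabla\vartheta\|_r\le C\|w\|_r .$$

Let $\varphi_h$ be a standard mollifier of radius $h$. Put $\theta(\eta,h)=\psi_1(h)(\varphi_h*\vartheta)(\eta)$, where $\psi_1$ is a smooth cutoff function with $\psi_1(0)=1$ that vanishes for $h\ge1$. The trace of $\theta$ is $\vartheta$. All first derivatives of $\varphi_h*\vartheta$, including the one in $h$, are bounded by $C\min(M|\nabla\vartheta|,1/h)$. Since
$$\int_0^\infty\min(a,1/h)^{r+1}dh=(1+1/r)\,a^r,\qquad\vartheta^{r+1}\le\vartheta^r,$$
the maximal theorem gives $\|\theta\|_{1,r+1}^{r+1}\le C\|w\|_r^r$. This is (6), because $r/(r+1)=1/p$.

The set $F=\{U\le1\}$ is closed and nonempty, and $(1-\vartheta)|w|\le\tilde w:=|w|\chi_F$. Given $\eta$, let $\eta^*$ be a nearest point of $F$. For $\zeta\in F$, we have $|\eta^*-\zeta|\le2|\eta-\zeta|$. Hence,
$$\int|\eta-\zeta|^{1-d}\tilde w(\zeta)\,d\zeta\le2^{d-1}U(\eta^*)\le2^{d-1}.$$
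Therefore, the function
$$V(\eta,h)=h^{-d}\int_{|\zeta-\eta|<h}\tilde w(\zeta)\,d\zeta$$
satisfies $\int_0^\infty V\,dh\le C$ for every $\eta$. Also, $V\le CMw$, and so
$$\iint V^{r+1}\,d\eta\,dh\le C\|w\|_r^r. \tag{8}$$
For smooth $y$ and $e\in E^d$, $|e|<1$, we have
$$|y(\zeta,0)|\le C\int_0^1(|y|+|\nabla y|)(\zeta+he,h)\,dh .$$
Averaging in $e$ and integrating against $\tilde w$, we obtain
$$\int\tilde w\,|y(\cdot,0)|\le C\int_0^1\!\!\int V\,(|y|+|\nabla y|)\,d\eta\,dh .$$
Now (7) follows from (8), Hölder's inequality, and approximation. ∎

**Lemma 3.2.** Assume (E). Let $x_k$, $w_k$, $w_kx_k$ be bounded in $W_p^1(D)$, $L_q(\partial D)$, $L_1(\partial D)$, respectively, with $\|w_k\|_1\to0$. Let $f_k,g_k$ be equiabsolutely integrable, and suppose that
$$\int_D\nabla x_k\cdot\nabla\omega+\int_{\partial D}w_kx_k\omega=\int_Df_k\omega+\int_{\partial D}g_k\omega\quad\text{for all }\omega\in C^\infty(\operatorname{cl}D). \tag{9}$$
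Then, $\int_{\partial D}w_kx_k\omega\to0$ for every such $\omega$.

**Proof.** For $p>1$, uniformly bounded smooth approximations extend (9) to all bounded test functions in $W_{p'}^1(D)$. Using $\theta\omega$, with $\theta\in W_{p'}^1(D)$ and $0\le\theta\le1$, we obtain
$$\Big|\int_{\partial D}w_kx_k\omega\Big|\le C_\omega\Big[\int_{\partial D}(1-\theta)|w_kx_k|+\|\theta\|_{1,p'}+\int_D|f_k|\theta+\int_{\partial D}|g_k|\theta\Big]. \tag{10}$$
This inequality does not depend on (E). Its last two integrals tend to zero with $\|\theta\|_{1,p'}$, uniformly in $k$.

*Case (a).* We may assume $p=2$. Choose $M_k\to\infty$ with $M_k\|w_k\|_1\to0$, and take $\theta=\min(1,|x_k|/M_k)$. Every term on the right of (10) tends to zero.

*Case (b).* Choose $a$ with $q'<a<d'$, where $d'=\infty$ if $d=1$. The functions $N(\cdot,\eta)$, $\eta\in\operatorname{cl}D$, are bounded in $L_a(\partial D)$. Since
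$$x_k=N(f_k+x_k)+N(g_k-w_kx_k),$$
so are the $x_k$. Since $a'<q$, interpolation gives $\|w_k\|_{a'}\to0$. Hence, $\|w_kx_k\|_1\to0$.

*Case (c).* By the previous cases, we may assume $p<2$ and $q\le d$. Then, $r=1/(p-1)$ satisfies $1<r<q\le d$, and $\|w_k\|_r\to0$ by interpolation. We use in (10) the function $\theta$ that Lemma 3.1 associates with $w_k$. Again, every term tends to zero.

*Case (d).* We may assume $d\ge2$. The trace maps $W_p^1(D)$ into $L_{d'}(\partial D)$, and $d'>p$. Any subsequence has a further one along which $x_k,f_k,g_k$ converge weakly to some $x,f,g$, while
$$w_kx_k\to z,\qquad |x_k-x|^{d'}\to\lambda\quad\text{on }\partial D,\qquad|\nabla(x_k-x)|^p\to\lambda_1\quad\text{on }\operatorname{cl}D$$
weakly as measures. The trace inequality for $\omega(x_k-x)$ gives $\|\omega\|_{L_{d'}(\lambda)}\le C\|\omega\|_{L_p(\lambda_1)}$ for all smooth $\omega$. By Lemma I.2 of Ref. 5, such an inequality with $d'>p$ implies that $\lambda$ is purely atomic.

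Approximating $x$ in $L_{d'}(\partial D)$ by bounded functions, we see that $\|w_kx\|_1\to0$. Hölder's inequality then gives $|\int\omega\,dz|\le C\|\omega\|_{L_{d'}(\lambda)}$, so $z$ is purely atomic too. On the other hand,
$$\int\omega\,dz=\int_D(f\omega-\nabla x\cdot\nabla\omega)+\int_{\partial D}g\omega ,$$
and $p'=\nu$. Given a point of $\partial D$, there are smooth functions $0\le\omega_j\le1$, equal to $1$ there, with supports shrinking to the point and $\|\nabla\omega_j\|_\nu\to0$. Thus, $z$ has no atoms, and $z=0$. ∎

**Proof of Theorem 3.1.** Necessity is proved in Section 5. Assume (E), and let $(x_k,v_k)\to(x,v)$ and $\mathcal F(x_k,v_k)=(f_k,g_k)\to(f,g)$ weakly.

The first derivatives of the $x_k$ are equiabsolutely integrable, and $x_k\to x$ in $L_1(G)$. If $G_\delta$ is the part of $G$ within distance $\delta$ of $\Gamma$, then
$$\int_\Gamma|y|\le C\int_{G_\delta}|\nabla y|+C_\delta\int_G|y| .$$
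Hence, $x_k\to x$ in $L_1(\Gamma)$, even when $p=1$. We take the subsequence and the functions $w_k$ of Lemma 2.1. Then, $(x,v)$ satisfies (1). To obtain (2), it remains to prove that, for fixed $\omega\in C^\infty(\operatorname{cl}G)$,
$$\int_0^Th_k(t)\,dt\to0,\qquad\text{where }h_k(t)=\int_{\partial D}w_k(t)x_k(t)\omega(t). \tag{11}$$

The functions
$$\tilde f_k=f_k-\partial x_k/\partial t,\qquad\tilde g_k=g_k-(v_k-w_k)x_k$$
are equiabsolutely integrable on $G$ and $\Gamma$. For almost all $t$, the sections $x_k(t),w_k(t),\tilde f_k(t),\tilde g_k(t)$ satisfy (9). In particular,
$$|h_k(t)|\le C\big(\|\nabla x_k(t)\|_1+\|\tilde f_k(t)\|_1+\|\tilde g_k(t)\|_1\big).$$
Thus, the $h_k$ are equiabsolutely integrable, and it suffices to prove that $h_k\to0$ in measure.

Put $\epsilon_k=\|w_k\|_{L_1(\Gamma)}+1/k$. By the theorem of de la Vallée Poussin, there is a superlinear function $\Phi\ge0$ such that
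$$\begin{aligned}\Lambda_k(t)={}&\|x_k(t)\|_{1,p}+\|w_k(t)\|_q+\|w_k(t)x_k(t)\|_1+\epsilon_k^{-1}\|w_k(t)\|_1\\&+\int_D\Phi(|\tilde f_k(t)|)+\int_{\partial D}\Phi(|\tilde g_k(t)|)\end{aligned}$$
satisfies $\int_0^T\Lambda_k\le C$. Suppose that, for some $\epsilon>0$ and infinitely many $k$, the set $\{|h_k|>\epsilon\}$ has measure larger than $\epsilon$. It then contains a point $t_k$ at which (9) holds and $\Lambda_k(t_k)\le C/\epsilon$. We may assume $t_k\to t^*$, so that $\omega(t_k)\to\omega(t^*)$ uniformly. Lemma 3.2, applied to the sections at $t_k$, gives $h_k(t_k)\to0$, a contradiction. This proves (11). ∎

**Proof of Theorem 3.2.** Assume (E). A minimizing sequence has a subsequence converging weakly in $K$, and the limit belongs to $\Omega$ by Theorem 3.1. The states and their traces converge strongly in $L_1$, and the other arguments of $f_0,g_0$ converge weakly in $L_1$. Integrals of nonnegative normal integrands that are convex in the weakly convergent arguments are lower semicontinuous under this convergence (Ref. 14). Hence, the limit is optimal. The converse is proved in Section 5. ∎

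## 4. Relaxation at the Critical Exponent

Throughout this section,
$$\nu\ge3,\qquad1<q<d,\qquad p=1+1/q. \tag{12}$$
Thus, $\nu/d<p<2$, and (E) fails. We fix a bounded measurable function $f\ge0$ on $D$ and consider stationary states, writing $b=-v$.

A pair of nonnegative functions $(x,b)\in W_p^1(D)\times L_q(\partial D)$ is called *relaxed* if $bx\in L_1(\partial D)$ and
$$x=Nf+N(bx+z) \tag{13}$$
for some finite measure $z\ge0$ on $\partial D$. This is the weak form of
$$-\Delta x+x=f\ \text{ in }D,\qquad\partial x/\partial n-bx=z\ \text{ on }\partial D .$$
The measure $z$ is unique, and we call it the *excess* of the pair. The pair is *admissible* if $z=0$. Put
$$J[x,b]=\int_D|\nabla x|^p+\int_{\partial D}b^q .$$
Let $\bar J[x,b]$ be the infimum of $\liminf J[x_k,b_k]$ over all admissible sequences converging weakly to $(x,b)$, and $+\infty$ if there are none. On sets where $J$ is bounded, weak convergence is equivalent to norm convergence in $L_1(D)\times(C^1(\partial D))^*$. By a diagonal argument, the infimum is attained when it is finite, and $\bar J$ is sequentially weakly lower semicontinuous.

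Let $H=E^d\times(0,\infty)$. For functions $0\le\tau\le\sigma$ on $E^d=\partial H$, with $N_0\sigma$ denoting convolution, put
$$\mathcal E(\sigma,\tau)=\int_H|\nabla N_0\sigma|^p+\int_{E^d}\Big(\frac{\tau}{N_0\sigma}\Big)^q,\qquad\kappa=\inf\frac{\mathcal E(\sigma,\tau)}{\|\tau\|}. \tag{14}$$
The infimum is taken over bounded functions with compact support, with $\tau\ne0$. It is finite because $pd>\nu$, and it depends only on $\nu$ and $q$.

**Theorem 4.1.** *Relaxation Theorem.* Under (12), we have $\kappa>0$, and
$$\bar J[x,b]=J[x,b]+\kappa\|z\| \tag{15}$$
for every relaxed pair $(x,b)$ with excess $z$. For all other pairs, $\bar J=+\infty$.

**Corollary 4.1.** Assume (12), and let $\hat x\in L_1(D)$ and $c>0$. The infimum of $J+c\|x-\hat x\|_1$ over admissible pairs equals the minimum of $J+c\|x-\hat x\|_1+\kappa\|z\|$ over relaxed pairs. Every optimal admissible pair satisfies
$$q\,b^{q-1}\le\kappa x\quad\text{a.e. on }\partial D. \tag{16}$$

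**Remark 4.1.** Both integrands in $J$ are superlinear, but the new control $z$ has a linear cost and may be singular. The constant in the necessary condition (16) is independent of $D,f,\hat x,c$. We do not obtain $\kappa$ in closed form, and we do not claim (15) for time-dependent problems or without the sign conditions.

For a measure $\sigma\ge0$ in $E^\nu$, put
$$R\sigma(\xi)=\int|\xi-\eta|^{-d}\,d\sigma(\eta).$$
By (4), $|\nabla N\sigma|\le CR\sigma$. For functions on $\partial D$, define $\mathcal E_D(\sigma,\tau)$ as in (14), with $D,\partial D,N$ in place of $H,E^d,N_0$.

**Lemma 4.1.**

(i) For every finite measure $\sigma\ge0$ on $\partial D$, we have $\|R\sigma\|_{L_p(E^\nu)}\le C\|N\sigma\|_{1,p}$.

(ii) For every $\delta>0$, there is $\rho>0$ with the following property. Let $0\le\tau\le\sigma$, $\sigma\neq0$, be integrable functions on $\partial D$, supported within distance $\rho$ of a point $\eta_0\in\partial D$, with $R\sigma\in L_p(E^\nu)$. Let $\sigma^\flat,\tau^\flat$ be their images, as measures, under orthogonal projection onto the tangent plane at $\eta_0$. Then,
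$$(1+\delta)^{-1}\kappa\|\tau\|\le\mathcal E_D(\sigma,\tau)\le(1+\delta)\,\mathcal E(\sigma^\flat,\tau^\flat). \tag{17}$$

**Proof.** (i) Let $h\ge0$ be smooth with compact support in $E^\nu$. Since $1<p'<\nu$, the Calderón–Zygmund and Sobolev inequalities give $\|Rh\|_{1,p'}\le C\|h\|_{p'}$. Hence,
$$\int hR\sigma=\int Rh\,d\sigma=\int_D(\nabla N\sigma\cdot\nabla Rh+N\sigma\,Rh)\le C\|N\sigma\|_{1,p}\|h\|_{p'} .$$

(ii) Put $\alpha=d-\nu/p>0$. Since $R\sigma\ge(2\rho)^{-d}\|\sigma\|$ on the ball $B(\eta_0,\rho)$, we have
$$\|\sigma\|\le C\rho^\alpha\|R\sigma\|_p. \tag{18}$$
Also, $\int_DN\sigma=\|\sigma\|$. For small $\rho$, part (i), Poincaré's inequality, and (18) therefore give
$$\|R\sigma\|_p\le C\|\nabla N\sigma\|_{L_p(D)}. \tag{19}$$

Choose coordinates with $\eta_0=0$ in which $D\cap B(0,\rho_1)$ is given by $\xi^\nu>\psi(\xi')$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Here, $\rho_1$ is small and $\rho<\rho_1/4$. Extend $\psi$ from $|\xi'|\le\rho_1$ to $E^d$ with Lipschitz constant $C\rho_1$, and put $\Theta\xi=(\xi',\xi^\nu-\psi(\xi'))$. This map preserves volume, carries $\sigma,\tau$ to $\sigma^\flat,\tau^\flat$, and satisfies
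$$|\Theta\xi-\Theta\eta-(\xi-\eta)|\le C\rho_1|\xi-\eta| .$$
Thus, $R\sigma^\flat\in L_p$. By (5), with $o(1)\to0$ as $\rho_1\to0$ uniformly in $\sigma$ and $\eta_0$,
$$N\sigma=(1+o(1))\,(N_0\sigma^\flat)\circ\Theta\quad\text{on }\partial D\cap B(0,\rho_1),$$
$$|\nabla N\sigma-(\nabla N_0\sigma^\flat)\circ\Theta|\le o(1)\,R\sigma\quad\text{on }D\cap B(0,\rho_1).$$
Outside $B(0,\rho_1/2)$, both gradients have $L_p$-norm at most $C\|\sigma\|\rho_1^{-\alpha}\le C(\rho/\rho_1)^\alpha\|R\sigma\|_p$. The ratio of the surface elements is $1+o(1)$. We choose first $\rho_1$ and then $\rho$ small, and use (19). It follows that the ratio of $\mathcal E_D(\sigma,\tau)$ to $\mathcal E(\sigma^\flat,\tau^\flat)$ lies between $(1+\delta)^{-1}$ and $1+\delta$.

It remains to show that $\kappa\|\tau\|\le\mathcal E(\sigma^\flat,\tau^\flat)$ also when $\sigma^\flat$ is unbounded. We apply (14) to
$$\sigma_j=\min(\sigma^\flat,j),\qquad\tau_j=\min(\tau^\flat,j)\,N_0\sigma_j/N_0\sigma^\flat .$$
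Here, $\tau_j\uparrow\tau^\flat$ a.e. and $\tau_j/N_0\sigma_j\le\tau^\flat/N_0\sigma^\flat$. The gradients $\nabla N_0\sigma_j$ converge to $\nabla N_0\sigma^\flat$ in $L_p(H)$, being dominated by $CR\sigma^\flat$. We let $j\to\infty$. ∎

**Proof of Theorem 4.1.**

*Step 1. The lower bound.* Let $(x_k,b_k)$ be admissible and converge weakly to $(x,b)$. We may assume that $J[x_k,b_k]$ converges, and we pass to subsequences freely. The functions $\sigma_k=b_kx_k$ have bounded masses $\int_D(x_k-f)$. Take the sets $A_k$ of Lemma 2.1, and let $z\ge0$ be the weak limit of the measures $\sigma_k\chi_{A_k}$. Then, $\sigma_k\to\sigma=bx+z$ as measures, and $(x,b)$ is relaxed with excess $z$.

By Lemma 4.1(i), the $R\sigma_k$ are bounded in $L_p$, and $R\sigma\in L_p$. Since $pd>\nu$, the measure $\sigma$ has no atoms. We may assume that
$$|\nabla x_k|^p\to\pi,\qquad(R\sigma_k)^p\to\pi_1\quad\text{as measures on }\operatorname{cl}D,\qquad\int_{A_k}b_k^q\to\ell .$$
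Now, $\nabla x_k\to\nabla x$ locally uniformly in $D$, and $b_k(1-\chi_{A_k})\to b$ weakly. Hence,
$$\lim J[x_k,b_k]\ge J[x,b]+\pi(\partial D)+\ell. \tag{20}$$

Given $\delta>0$, take $\rho$ as in Lemma 4.1(ii), or smaller. Choose finitely many disjoint relatively open sets $P_i\subset\partial D$, of diameter less than $\rho$, that cover $\partial D$ up to a null set of $\sigma+\pi_1$. Put
$$\sigma_{ki}=\sigma_k\chi_{P_i},\qquad y_{ki}=N\sigma_{ki},\qquad\sigma^i=\sigma|_{P_i}.$$
Then, $\sigma_{ki}\to\sigma^i$ as measures, and so $\nabla y_{ki}\to\nabla N\sigma^i$ locally uniformly in $D$. Near each point of $P_i$, the functions $x_k-y_{ki}$ and their gradients are bounded uniformly in $k$. Near each point of $\partial D\setminus\operatorname{cl}P_i$, so are the $\nabla y_{ki}$. Finally, $|\nabla y_{ki}|\le CR\sigma_k$, and $\pi_1$ vanishes on the relative boundary of $P_i$. Therefore,
$$\lim_k\int_D|\nabla y_{ki}|^p=\int_D|\nabla N\sigma^i|^p+\pi(P_i). \tag{21}$$

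Let $P_i'$ be relatively open sets with closures in $P_i$, and choose $M_0>0$ with $x_k-y_{ki}\le M_0$ on $P_i'$ for all $k,i$. Let $\tau_{ki}$ be the restriction of $\sigma_k$ to
$$A_k\cap P_i'\cap\{y_{ki}\ge M_0/\delta\}.$$
On this set, $\tau_{ki}/y_{ki}\le(1+\delta)b_k$. On the rest of $A_k\cap P_i'$, we have $x_k\le M_0+M_0/\delta$. Since $\int_{A_k}b_k\to0$, it follows that $\liminf_k\|\tau_{ki}\|\ge z(P_i')$.

We apply the first inequality of (17) to the pairs $(\sigma_{ki},\tau_{ki})$ with $\sigma_{ki}\neq0$, sum over $i$, let $k\to\infty$, and then let $P_i'$ increase to $P_i$. By (21),
$$\kappa\|z\|\le(1+\delta)^{q+1}\Big[\sum_i\int_D|\nabla N\sigma^i|^p+\pi(\partial D)+\ell\Big].$$
Moreover,
$$\sum_i|\nabla N\sigma^i|^p\le C\big(\max_iR\sigma^i\big)^{p-1}R\sigma\le C(R\sigma)^p .$$
Since $\sigma$ has no atoms, the middle term tends to zero at every point of $D$ as $\rho\to0$. We let $\rho\to0$, using dominated convergence, and then $\delta\to0$. With (20), this gives $\bar J\ge J+\kappa\|z\|$. We have also shown that $\bar J=+\infty$ for pairs that are not relaxed.

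*Step 2. Reduction of the upper bound.* Let $c_0\ge0$. We show that the inequality
$$\bar J[x,b]\le J[x,b]+c_0\|z\| \tag{22}$$
holds for all relaxed pairs if it holds whenever $\sigma=bx+z$ is a bounded function. We may assume $z\ne0$, so that $x$ has a positive lower bound.

By (13), $\sigma\in W_p^{-1/p}(\partial D)$. A partition of unity and mollification in charts give smooth functions $\sigma_j\ge0$ converging to $\sigma$ in this space. They also converge a.e. to the density of the absolutely continuous part of $\sigma$, which is at least $bx$. Put
$$x_j=Nf+N\sigma_j,\qquad b_j=\min(b,\sigma_j/x_j),\qquad z_j=\sigma_j-b_jx_j\ge0 .$$
Then, $x_j\to x$ in $W_p^1(D)$, and a.e. on $\partial D$ for a subsequence. Hence, $b_j\to b$ in $L_q$ by dominated convergence. Since $\|\sigma_j\|\to\|\sigma\|$, Fatou's lemma gives $\limsup\|z_j\|\le\|z\|$. The lower semicontinuity of $\bar J$ proves the claim.

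*Step 3. Replacement of the excess by small sources.* Let $bx+z$ be bounded and $z\ne0$. For $m>0$ and $\lambda=m^{1/(d-q)}$, the substitution
$$(\sigma,\tau)\mapsto m\lambda^{-d}\big(\sigma(\cdot/\lambda),\tau(\cdot/\lambda)\big) \tag{23}$$
multiplies both masses by $m$. It multiplies the two integrals in (14) by $m^p\lambda^{\nu-pd}$ and $\lambda^{d-q}$. Since $\nu-pd=-(d-q)/q$, both factors equal $m$. Thus, in (14) we may restrict ourselves to pairs $(\sigma^*,\tau^*)$ with $\|\sigma^*\|=1$. Fix such a pair, and put
$$\mathcal E^*=\mathcal E(\sigma^*,\tau^*),\qquad\beta=\|\tau^*\|\in(0,1].$$

Let $\{\eta_i\}$ be a maximal set of points of $\partial D$ at mutual distances at least $\epsilon$. Divide $\partial D$ into Borel sets $C_i\subset B(\eta_i,\epsilon)$, put $m_i=z(C_i)\le C\epsilon^d$, and discard the indices with $m_i=0$. Then, $\lambda_i=m_i^{1/(d-q)}=o(\epsilon)$ uniformly in $i$. Let $\sigma_i,\tau_i$ be the functions on $\partial D$, supported near $\eta_i$, whose projections onto the tangent plane at $\eta_i$ arise from $\sigma^*,\tau^*$ by (23) with $m=m_i$. For small $\epsilon$, their supports lie in $B(\eta_i,\epsilon/4)$. By (17),
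$$\sum_i\mathcal E_D(\sigma_i,\tau_i)\le(1+o(1))\,\mathcal E^*\|z\|. \tag{24}$$
Define
$$x_\epsilon=Nf+N\Big(bx+\sum_i\sigma_i\Big),\qquad b_\epsilon=\Big(bx+\sum_i\tau_i\Big)\Big/x_\epsilon .$$
This is a relaxed pair. Its excess $\sum_i(\sigma_i-\tau_i)$ has mass $(1-\beta)\|z\|$.

With the disjoint balls $B_i=B(\eta_i,\epsilon/2)$, we write
$$\nabla x_\epsilon=\nabla x+\Big[\sum_i(1-\chi_{B_i})\nabla N\sigma_i-\nabla Nz\Big]+\sum_i\chi_{B_i}\nabla N\sigma_i .$$
If $\xi\notin B_i$, $\eta\in C_i$, and $\zeta\in\operatorname{supp}\sigma_i$, then $|\xi-\eta|\le6|\xi-\zeta|$. Hence, the bracket is bounded by $CRz\in L_p$. It tends to zero pointwise in $D$, because $\sum_i\sigma_i\to z$ as measures, and so it tends to zero in $L_p$. The last sum is bounded in $L_p$ by (24), and is supported on a set of measure $O(\epsilon)$. Since also $\int_Dx_\epsilon=\int_Dx$, we conclude that $x_\epsilon\to x$ weakly and
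$$\int_D|\nabla x_\epsilon|^p\le\int_D|\nabla x|^p+\sum_i\int_D|\nabla N\sigma_i|^p+o(1).$$

On $\partial D$, the $x_\epsilon$ converge to $x$ in measure and have a common positive lower bound. Hence, $bx/x_\epsilon\to b$ in $L_q$. The functions $\tau_i/x_\epsilon\le\tau_i/N\sigma_i$ have disjoint supports of total hyperarea $o(1)$. Thus, $b_\epsilon\to b$ weakly, and (24) gives
$$\limsup_{\epsilon\to0}J[x_\epsilon,b_\epsilon]\le J[x,b]+\mathcal E^*\|z\|. \tag{25}$$

*Step 4. The constant.* First take $\tau^*=\sigma^*$. The pairs $(x_\epsilon,b_\epsilon)$ are then admissible, so (25) and Step 2 show that (22) holds for all relaxed pairs with some finite constant. Let $c_0\ge0$ be the least such constant.

For arbitrary $(\sigma^*,\tau^*)$, we apply (22) to $(x_\epsilon,b_\epsilon)$. By (25) and lower semicontinuity,
$$\bar J[x,b]\le J[x,b]+\big(\mathcal E^*+(1-\beta)c_0\big)\|z\| .$$
By Step 2 and the minimality of $c_0$, we have $c_0\le\mathcal E^*+(1-\beta)c_0$, that is, $c_0\le\mathcal E^*/\beta$. Hence, $c_0\le\kappa$, and (15) is proved.

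Suppose finally that $\kappa=0$. Take $b=0$, and let $z$ be the hyperarea. By (15), there are admissible pairs $(x_k,b_k)\to(x,0)$ weakly with $J[x_k,b_k]\to\int_D|\nabla x|^p$. By lower semicontinuity of the gradient term, $\|b_k\|_q\to0$. We apply (10) with
$$w_k=-b_k,\qquad f_k=f-x_k,\qquad g_k=0,\qquad\omega=1,$$
and with $\theta$ from Lemma 3.1 for $r=q$. This gives $\int_{\partial D}b_kx_k\to0$. But $\int_{\partial D}b_kx_k=\int_D(x_k-f)\to\|z\|>0$. Thus, $\kappa>0$. ∎

**Proof of Corollary 4.1.** The functional $\|x-\hat x\|_1$ is sequentially weakly continuous on $W_p^1(D)$. Hence, $\bar J+c\|x-\hat x\|_1$ is lower semicontinuous, has bounded sublevel sets, and has the same infimum as the original problem. With (15), this proves the first assertion.

Let $(x,b)$ be optimal and admissible, and put $\tilde b=\min\big(b,(\kappa x/q)^{1/(q-1)}\big)$. The pair $(x,\tilde b)$ is relaxed, with excess $(b-\tilde b)x$. Therefore,
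$$\int_{\partial D}(b^q-\kappa xb)\le\int_{\partial D}(\tilde b^q-\kappa x\tilde b).$$
The function $s\mapsto s^q-\kappa xs$ is strictly increasing for $s\ge(\kappa x/q)^{1/(q-1)}$, and so $b=\tilde b$ a.e. ∎

## 5. Examples

In the first two examples, all functions are independent of $t$.

**Example 5.1.** Let $p<\nu/d$ and $q\le d$. Fix $\eta_0\in\partial D$, and let $\sigma_k$ be the characteristic function of $\partial D\cap B(\eta_0,1/k)$, normalized to have mass one. Put
$$x_k=(L/T)N\sigma_k,\qquad u_k=-x_k,\qquad v_k=-\sigma_k/N\sigma_k .$$
Then, $(x_k,v_k)\in S$ and $\mathcal F(x_k,v_k)=(u_k,0)$.

On the support of $\sigma_k$, we have $\sigma_k\le Ck^d$ and $N\sigma_k\ge C^{-1}k^{d-1}$, or $N\sigma_k\ge C^{-1}\log k$ if $d=1$. Hence, the $v_k$ are bounded in $L_d$ and tend to zero in $L_1$, and so they tend to zero weakly in $L_q$. By (4), the $x_k$ are bounded in $W_a^1$ for every $a<\nu/d$. Therefore, they converge in $W_p^1$ to $\bar x=Nz$, where $z$ is a point mass at $\eta_0$.

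**Example 5.2.** Suppose that (E) fails and $p\ge\nu/d$. Then,
$$\nu\ge3,\qquad p<2,\qquad q<d,\qquad q\le1/(p-1).$$
Choose $q_1\in(1,d)$ with $q\le q_1\le1/(p-1)$, and put $p_1=1+1/q_1$, so that $p\le p_1<2$.

Let $z$ be the $(d-1)$-dimensional measure on a smooth compact submanifold $\Sigma\subset\partial D$ of dimension $d-1$. Then, $Rz\le C/\operatorname{dist}(\cdot,\Sigma)$. Since $\Sigma$ has codimension two in $E^\nu$, the function $\bar x=Nz$ belongs to $W_{p_1}^1(D)$. Theorem 4.1, with exponents $p_1,q_1$ and $f=0$, gives admissible pairs $(x_k,b_k)$ converging weakly to $(\bar x,0)$.

The masses $\int_{\partial D}b_kx_k=\int_Dx_k$ are bounded. Multiplying $x_k,\bar x,z$ by a small positive constant, we obtain (1). With $u_k=-x_k$ and $v_k=-b_k$, we have again $(x_k,v_k)\in S$ and $\mathcal F(x_k,v_k)=(u_k,0)$.

**Completion of the Proofs of Theorems 3.1 and 3.2.** The two examples cover all pairs for which (E) fails. In both, $(x_k,u_k,v_k)\to(\bar x,-\bar x,0)$ weakly, and
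$$\int_G(\bar x_t\omega+\nabla\bar x\cdot\nabla\omega)=-\int_G\bar x\omega+\int_0^T\!\!\int_{\partial D}\omega\,dz\,dt ,$$
where $z\ne0$ is singular with respect to hyperarea. Hence, $(\bar x,v)\notin S$ for every $v$, and the closed graph property fails.

Now let $K$ be any weakly compact set containing the sequence $(x_k,u_k,v_k)$, and take $f_0=|x-\bar x(\xi)|$ and $g_0=0$. The infimum of $I$ in $\Omega$ is zero, and it is not attained. ∎

**Example 5.3.** Let $\nu=3$, $p=7/4$, and $\hat x\in L_p(G)$. Consider the minimum of
$$\int_G\big(|x-\hat x|^p+|x_t|^p+|\nabla x|^p+u^2\big)+\int_\Gamma|v|^q$$
among all weak solutions, with $vx\in L_1(\Gamma)$, of
$$x_t-\Delta x=u,\qquad\partial x/\partial n+vx=0,\qquad x\ge0,\qquad v\le0 .$$
For $q>1$, a sublevel set of the cost lies in a weakly compact set $K$, and (1) holds on it by Remark 3.1. The conjugate exponent used in Ref. 1 would be $q=7/3$, and the imbedding theorems require $q>7/4$. Theorem 3.2 gives an absolute minimum for every $q>4/3$. By Example 5.2, the state operator loses the closed graph property at $q=4/3$, even under these sign constraints.
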